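\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amssymb,mathtools,booktabs}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\mc}{\mathcal}
\newcommand{\wcf}{\mathcal F_m^{\mathrm W}}
\newcommand{\intset}[1]{[\![#1]\!]}
\newcommand{\cbfc}{C_{\mathrm{BFC}}}
\newcommand{\cer}{C_{\mathrm{er}}}
\newcommand{\E}{\mathbb E}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\sloppy

\title{Computing Boolean Functions via Channels: Rate--Reliability Tradeoffs and Explicit Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter with an $m$-bit message uses a discrete memoryless channel of capacity $C$ a total of $n$ times. The receiver must evaluate on this message a Boolean function of Hamming weight at most $S$, which the transmitter does not know. Zhu and Frey showed that, to first order in the exponent, $mS^2\le 2^{nC}$ is sufficient and $mS\le 2^{nC}$ is necessary. We show that these bounds are the two ends of a tradeoff with the false negative probability. Write $m=2^{n\rho+o(n)}$ and $S=2^{n\kappa+o(n)}$, and let $E_1,E_2$ be the false negative and false positive exponents. In the five weight regimes of Zhu and Frey where $m$ is superlinear in $n$, we prove that
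\[
\rho+\kappa+\min\{\kappa,(E_1-E_2)^+\}+2E_2\le C
\]
is necessary on every channel. This bound is tight on noiseless channels for all exponents, on every channel when $E_1=0$, and on channels such as the erasure and Z-channels when $E_2=0$. In the same regimes, if false negatives are forbidden and $E_2=0$, the exact limit on every channel is $\rho+2\kappa=\cer$, the zero-undetected-error capacity. When the errors need only vanish, we give explicit codes that attain the converse of Zhu and Frey in all six of their regimes. Encoding takes time polynomial in $m$, and decoding takes time polynomial in $m$ and $S$.
\end{abstract}

\section{Introduction}

Suppose that a gate reads an $m$-bit credential and reports to a monitoring station over a noisy link. The station keeps a watch list of at most $S$ credentials, which the gate is not told, and should raise an alarm exactly when the credential is on the list. The two possible mistakes are not equally serious. A false alarm causes an extra inspection, whereas a missed alarm may be unacceptable. How many channel uses does protection against each mistake cost?

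This is an instance of Boolean function computation (BFC) via channels, formulated by Zhu and Frey~\cite{ZF1}. The transmitter holds $i\in\{0,1\}^m$, and the receiver wants $f(i)$ for a function $f$ of its own choice whose Hamming weight $|f^{-1}[1]|$ is at most $S$. The case $S=1$ is the identification problem of Ahlswede and Dueck~\cite{AD}, and general $S$ corresponds to Ahlswede's $K$-identification~\cite{Ahl}. For six growth regimes of $S$, \cite{ZF1} determines how $m$ scales with the block length $n$. Its sequel~\cite{ZF2} treats general weights and sharpens the direct part: to first order in the exponent, $mS^2\le 2^{nC}$ suffices and $mS\le 2^{nC}$ is necessary. He, Yu and Zhu~\cite{HYZ} use Reed--Solomon codes to reach $m^2S^2\le 2^{nC}$ explicitly, also with positive error exponents at a lower rate. They leave explicit capacity-achieving codes as an open problem. More is known for $S=1$. There, a false positive exponent $E_2$ costs $2E_2$ in rate~\cite{AD}, the capacity without false negatives equals the zero-undetected-error capacity~\cite{ACZ}, and explicit optimal codes exist~\cite{VW}.

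The closest work outside information theory is that of Buhrman, Miltersen, Radhakrishnan and Venkatesh~\cite{BMRV} on answering membership queries with one bit probe. In our terms it concerns a noiseless channel, with either equal error probabilities or no false negatives. Section~\ref{sec:connection} explains the connection and what we take from it.

Our main contribution is to identify the cost of unequal errors. For a false negative probability $\lambda_1$ and a false positive probability $\lambda_2$, the governing quantity is
\begin{align}
\Phi:=\frac{mS}{\lambda_2\,\epsilon},\qquad\text{where}\quad \epsilon:=\min\Big\{\lambda_2,\ \lambda_1+\frac{\lambda_2}{S}\Big\}.
\label{eq:Phi}
\end{align}
A channel code with about $\Phi$ codewords is enough to build a BFC code, and its undetected errors add nothing to the false positive bound. Conversely, for small errors and superlinear $m$, every BFC code satisfies $\log\Phi\le nC+O(\sqrt n)$. As $\lambda_1$ decreases with $\lambda_2$ fixed, $\Phi$ moves from order $mS$ to order $mS^2$. Theorems~\ref{thm:ach} and~\ref{thm:conv} state the resulting bounds, and Corollary~\ref{cor:exact} lists the settings in which they meet. Our second contribution, Theorem~\ref{thm:explicit}, concerns the original setting of vanishing errors. It raises every achievable rate of~\cite{ZF1} to the corresponding converse bound with explicit, polynomial-time codes. This answers the question of~\cite{HYZ} for the six regimes on discrete memoryless channels.

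Logarithms are to base $2$. We write $\intset M=\{1,\dots,M\}$, $x^+=\max\{x,0\}$ and $2^{-\infty}=0$. The supremum of an empty set of rates is $0$.

\section{Problem formulation}

Throughout, $W$ is a discrete memoryless channel (DMC) with finite alphabets $\mc X,\mc Y$ and Shannon capacity $C>0$. The same letter denotes its $n$-fold extension. We call $W$ \emph{noiseless} if its output equals its input. The classes $\wcf(S)$ and $\wcf(\le S)$ consist of the Boolean functions on $\{0,1\}^m$ of weight exactly $S$ and at most $S$, respectively. We identify a function $f$ with the set $A=f^{-1}[1]$.

\begin{definition}[BFC code \cite{ZF1}]
An $(n,m,\mc F,\lambda_1,\lambda_2)$ BFC code assigns a distribution $Q_i$ on $\mc X^n$ to each $i\in\{0,1\}^m$ and a set $D_A\subseteq\mc Y^n$ to each $A\in\mc F$. With $P_i:=Q_iW$, it must satisfy
\begin{itemize}
\item $P_i(D_A^c)\le\lambda_1$ whenever $i\in A$ (false negative error),
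\item $P_i(D_A)\le\lambda_2$ whenever $i\notin A$ (false positive error).
\end{itemize}
\end{definition}

We extend the computation capacity of~\cite{ZF1} to exponents $E_1\in[0,\infty]$ and $E_2\in[0,\infty)$.

\begin{definition}[Computation capacity]\label{def:cap}
Fix a scaling function $L$ and a class $\mc F$ for each $m$. A rate $R>0$ is $(E_1,E_2)$-\emph{achievable} if, for all $\lambda>0$, all $R'\in(0,R)$ and all large $n$, there is an $(n,m,\mc F,\lambda2^{-nE_1},\lambda2^{-nE_2})$ BFC code with $m>L(R',n)$. The supremum of these rates is $\cbfc(E_1,E_2)$.
\end{definition}

Thus $\cbfc(0,0)$ is the capacity studied in~\cite{ZF1}, and $E_1=\infty$ forbids false negatives.

\subsection{The six weight regimes}

Table~\ref{tab} lists the weights $S=S(m)$, rounded up to integers, and the scaling functions of~\cite{ZF1}. Here $c>0$ is a constant. In each case, if $m=L(R,n)+O(1)$ with $R>0$, then
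\begin{align*}
\tfrac1n\log m\to\rho(R),\qquad \tfrac1n\log S(m)\to\kappa(R),
\end{align*}
with $\rho$ and $\kappa$ as tabulated. In Cases (1)--(5) we also have $m/n\to\infty$. For $G>0$ and $\Delta\in[0,\infty]$, let $\Psi(G,\Delta)$ be the solution $R$ of
\begin{align}
\rho(R)+\kappa(R)+\min\{\kappa(R),\Delta\}=G .
\label{eq:Psi}
\end{align}
The left side is continuous and strictly increasing in $R$, so the solution is unique. For $G\le0$ we set $\Psi(G,\Delta)=0$.

\begin{table}[tbh]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccccc}
\toprule
Hamming weight $S$ & $L(R,n)$ & $\rho(R)$ & $\kappa(R)$ & $\Psi(G,\Delta)$ & Range for $\cbfc(0,0)$ in \cite{ZF1,ZF2}\\
\midrule
(1) $c$ & $2^{Rn}$ & $R$ & $0$ & $G$ & $C$\\
(2) $cm^\beta$, $\beta>0$ & $2^{Rn}$ & $R$ & $\beta R$ & $\max\{\frac{G}{1+2\beta},\frac{G-\Delta}{1+\beta}\}$ & $[\frac{C}{1+2\beta},\frac{C}{1+\beta}]$\\
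(3) $cm^{\log m}$ & $2^{R\sqrt n}$ & $0$ & $R^2$ & $\sqrt{\kappa_*}$ & $[\sqrt{C/2},\sqrt C]$\\
(4) $c2^{m^{1/b}}$, $b>1$ & $Rn^b$ & $0$ & $R^{1/b}$ & $\kappa_*^b$ & $[(C/2)^b,C^b]$\\
(5) $c2^{m/\log m}$ & $Rn\log n$ & $0$ & $R$ & $\kappa_*$ & $[C/2,C]$\\
(6) $c2^{\gamma m}$, $0<\gamma<1$ & $Rn$ & $0$ & $\gamma R$ & $\kappa_*/\gamma$ & $[\max\{C,\frac{C}{2\gamma}\},\frac C\gamma]$\\
\bottomrule
\end{tabular}
\caption{The six regimes, with $\kappa_*:=\max\{G/2,G-\Delta\}$.}
\label{tab}
\end{table}

\subsection{Transmission with erasures}

An $(n,M,\delta_1,\delta_2)$ \emph{transmission code}, in the sense of Forney~\cite{Forney}, consists of codewords $u_1,\dots,u_M$ and a partition $\mc E_0,\mc E_1,\dots,\mc E_M$ of $\mc Y^n$ such that, for all $k\in\intset M$,
\begin{align*}
\sum_{k'\notin\{0,k\}}W(\mc E_{k'}|u_k)\le\delta_1\quad\text{(undetected error)},\qquad W(\mc E_0|u_k)\le\delta_2\quad\text{(erasure)}.
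\end{align*}
Let $B(E_1,E_2)$ be the supremum of all $R>0$ such that, for all $\lambda>0$ and all large $n$, there is an $(n,M,\lambda2^{-nE_1},\lambda2^{-nE_2})$ transmission code with $M\ge2^{nR}$. We use three facts.
\begin{itemize}
\item By Shannon's theorem, $B(E_1,E_2)\le C$ and $B(0,E_2)=C$. For the latter, take $\mc E_0=\emptyset$.
\item On a noiseless channel, $B(E_1,E_2)=C=\log|\mc X|$.
\item $B(\infty,0)$ is the zero-undetected-error capacity $\cer$. If there are positive functions $w_1,w_2$ with $W(y|x)=w_1(x)w_2(y)$ whenever $W(y|x)>0$, then $\cer=C$~\cite{CN}. The binary erasure channel and the Z-channel are examples.
\end{itemize}

\subsection{Connection to one-probe membership schemes}\label{sec:connection}

On a noiseless channel, $D_A$ is a bit table that stores $A$, and the encoder selects one random bit of it to read. A BFC code is then a one-probe membership scheme. It is shown in~\cite{BMRV} that $O(mS/\lambda^2)$ bits suffice when $\lambda_1=\lambda_2=\lambda$. It is also shown there that $\Omega(mS^2/(\lambda_2^2\log(S/\lambda_2)))$ bits are needed when $\lambda_1=0$ and the universe is large. Combined with a channel code, the first result already yields the value of $\cbfc(0,0)$, nonconstructively. At $E_1=E_2=0$ our contribution is therefore the explicit and efficient code.

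Our proofs borrow several ideas. Assigning random sets to messages and pruning the acceptance region comes from~\cite{BMRV}. The converse adapts the ``own subsets'' argument for cover-free families~\cite{DR,Furedi} to likelihood ratios, using information-spectrum estimates in the style of~\cite{HV}. Proposition~\ref{prop:trans} extends the reduction of~\cite{ACZ}. Making the table of~\cite{BMRV} explicit through list decoding is due to Ta-Shma~\cite{TS}. We do so with the expanders of Guruswami, Umans and Vadhan~\cite{GUV}, composed as in~\cite{TUZ}.

\section{Main result}

Fix $E_1\in[0,\infty]$ and $E_2\in[0,\infty)$, and write
\begin{align*}
\Delta:=(E_1-E_2)^+,\qquad B:=B(E_1,E_2).
\end{align*}
Every statement in this section holds both for $\wcf(\le S)$ and for $\wcf(S)$. We prove the direct parts for the larger class and the converse for the smaller one.

\begin{theorem}[Achievability]\label{thm:ach}
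For every DMC and each of Cases (1)--(6),
\begin{align*}
\cbfc(E_1,E_2)\ge\Psi(B-2E_2,\Delta).
\end{align*}
In Case (6) we also have $\cbfc(E_1,E_2)\ge B$.
\end{theorem}

\begin{theorem}[Converse]\label{thm:conv}
For every DMC the following statements hold.
\begin{itemize}
\item[(i)] In Cases (1)--(5), $\cbfc(E_1,E_2)\le\Psi(C-2E_2,\Delta)$.
\item[(ii)] In Case (6), $\cbfc(E_1,E_2)\le\max\{\log|\mc X|,\Psi(C-2E_2,\Delta)\}$.
\item[(iii)] In Cases (1)--(5), $\cbfc(E_1,E_2)\le\Psi(B,0)$. If moreover $E_1=\infty$, then $\cbfc(E_1,E_2)\le\Psi(B,\infty)$.
\end{itemize}
\end{theorem}

Substituting the three facts about $B$ gives the following capacities.

\begin{corollary}[Exact capacities]\label{cor:exact}\leavevmode
\begin{itemize}
\item[(a)] On a noiseless channel, for all $E_1,E_2$, the capacity $\cbfc(E_1,E_2)$ equals $\Psi(C-2E_2,\Delta)$ in Cases (1)--(5) and $\max\{C,\Psi(C-2E_2,\Delta)\}$ in Case (6).
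\item[(b)] On every DMC, $\cbfc(0,E_2)=\Psi(C-2E_2,0)$ in Cases (1)--(5).
\item[(c)] On every DMC, $\cbfc(\infty,0)=\Psi(\cer,\infty)$ in Cases (1)--(5).
\item[(d)] If $\cer=C$, then $\cbfc(E_1,0)=\Psi(C,E_1)$ for all $E_1$ in Cases (1)--(5).
\item[(e)] On every DMC, $\cbfc(E_1,0)=B(E_1,0)$ in Case (1).
\end{itemize}
\end{corollary}

\begin{theorem}[Explicit capacity-achieving codes]\label{thm:explicit}
Fix a DMC, one of Cases (1)--(6), a rate $0<R<\Psi(C,0)$ and $\lambda>0$. For all large $n$ and $m=\lceil L(R,n)\rceil$ there is an $(n,m,\wcf(\le S),\lambda,\lambda)$ BFC code with the following properties.
\begin{itemize}
\item The encoder computes its codeword from the message and fair coin flips in time polynomial in $m$.
\item The decoder, given the list $f^{-1}[1]$ and the channel output, decides deterministically in time polynomial in $m$ and $S$.
\end{itemize}
The same two algorithms work for all large $n$, with no shared randomness or precomputed advice.
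\end{theorem}

We add some comments.
\begin{itemize}
\item In all six cases, $\Psi(C,0)$ is the converse bound of \cite[Theorem 2]{ZF1}. Hence the codes of Theorem~\ref{thm:explicit} achieve $\cbfc(0,0)$.
\item In Cases (1)--(5), $\Psi(C,\infty)$ is the achievable rate of~\cite{ZF2}. By (d), when $\cer=C$, every point between the two known bounds is the exact capacity for some $E_1$. For example, take the binary erasure channel with $C=1/2$ and $S=m^2$, for which the range in Table~\ref{tab} is $[1/10,1/6]$. Then $\cbfc(E_1,0)=\max\{1/6-E_1/3,\ 1/10\}$. Beyond $E_1=1/5$, false negatives can be eliminated at no further cost.
\item The bounds need not meet on a noisy channel outside the settings of Corollary~\ref{cor:exact}. In Case (6), the formulas in (b) and (d) remain valid whenever their value is at least $\log|\mc X|$. We do not give single-letter formulas for $B$ or $\cer$, and the codes for positive exponents are not explicit.
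\end{itemize}

The direct and converse proofs share one calculation. Let $m=L(R,n)+O(1)$ and $\lambda_j=\lambda2^{-nE_j}$ for $j=1,2$, with $\lambda$ fixed. Then $-\frac1n\log\epsilon$ tends to $\max\{E_2,\min\{E_1,E_2+\kappa(R)\}\}=E_2+\min\{\kappa(R),\Delta\}$. Hence
\begin{align}
\tfrac1n\log\Phi\to\rho(R)+\kappa(R)+\min\{\kappa(R),\Delta\}+2E_2 .
\label{eq:limit}
\end{align}

\section{Proof of achievability}

Theorem~\ref{thm:ach} follows from a result that holds at every block length.

\begin{proposition}\label{prop:ach}
Let $m,S\ge1$, $\lambda_1\in[0,1)$ and $\lambda_2\in(0,1)$, and define $\Phi$ by \eqref{eq:Phi}. If there is an $(n,M,\delta_1,\delta_2)$ transmission code with $M\ge2^{14}(\log 2S)^2\,\Phi$, then there is an $(n,m,\wcf(\le S),\lambda_1+\delta_1,\lambda_2+\delta_2)$ BFC code.
\end{proposition}

The undetected error $\delta_1$ does not enter the false positive bound. This is why $E_2>0$ is possible with channel codes of rate arbitrarily close to $C$.

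\textbf{Construction of BFC codes.} Put
\begin{align}
r:=\lfloor\log 2S\rfloor,\qquad d:=\Big\lceil\frac{144rm}{\epsilon}\Big\rceil,\qquad q:=\Big\lceil\frac{36rS}{\lambda_2}\Big\rceil,\qquad \tau:=\frac{\lambda_2d}{12r}.
\label{eq:par}
\end{align}
Then $dq\le145\cdot37\,r^2\Phi\le M/2$. The numbers $\sum_{k'}W(\mc E_k|u_{k'})$, $k\in\intset M$, add up to at most $M$, so at least half of them are at most $2$. Let $\mc Z$ be a set of $dq$ such indices $k$.

Each message $j$ will receive a set $\Gamma_j\subseteq\mc Z$ of size $d$. Define
\begin{align*}
v_j(k):=\frac12\sum_{k'\in\Gamma_j}W(\mc E_k|u_{k'})\quad(k\in\mc Z),\qquad v_j(T):=\sum_{k\in T}v_j(k)\quad(T\subseteq\mc Z).
\end{align*}
The choice of $\mc Z$ and the disjointness of the decoding sets give
\begin{align}
0\le v_j(k)\le1,\qquad v_j(\mc Z)\le d/2 .
\label{eq:v}
\end{align}

\begin{lemma}\label{lem:prune}
The sets $\Gamma_j$ can be chosen so that, for every nonempty $A\subseteq\{0,1\}^m$ with $|A|\le S$, some $T\subseteq\mc Z$ satisfies
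\begin{itemize}
\item $v_j(T)\le6\tau$ for all $j\notin A$,
\item $|\Gamma_i\setminus T|\le\lambda_1d$ for at least half of the messages $i\in A$.
\end{itemize}
\end{lemma}

The proof, in Appendix~\ref{app:prune}, starts from $\bigcup_{i\in A}\Gamma_i$ and thins it out wherever an outside message is accepted too often.

Given $A$, apply the lemma to $A$, then to the members of $A$ for which the second property failed, and so on. Since $S<2^r$, no member is left after $r$ rounds. Let $T_A$ be the union of the sets obtained, with $T_\emptyset=\emptyset$. A message outside $A$ lies outside every subset of $A$, so
\begin{align}
|\Gamma_i\setminus T_A|\le\lambda_1d\quad(i\in A),\qquad v_j(T_A)\le6r\tau\quad(j\notin A).
\label{eq:TA}
\end{align}

\emph{Encoder:} For message $i$, choose $k$ uniformly from $\Gamma_i$ and send $u_k$.

\emph{Decoder:} Set $D_A:=\mc E_0\cup\bigcup_{k\in T_A}\mc E_k$. In particular, an erasure raises the alarm.

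\textbf{Error probability analysis.} For $i\in A$, a false negative requires $k\notin T_A$ or an undetected error. By \eqref{eq:TA} it has probability at most $\lambda_1+\delta_1$. For $j\notin A$,
\begin{align*}
P_j(D_A)\le\delta_2+\frac2d\,v_j(T_A)\le\delta_2+\frac{12r\tau}{d}=\delta_2+\lambda_2 .
\end{align*}
This proves Proposition~\ref{prop:ach}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ach}]
Let $0<R<\Psi(B-2E_2,\Delta)$, $\lambda\in(0,1)$, $m=\lfloor L(R,n)\rfloor+1$ and $\lambda_j=\delta_j=\frac\lambda2 2^{-nE_j}$. By \eqref{eq:Psi} and \eqref{eq:limit}, the limit of $\frac1n\log\Phi$ is less than $B$. Also $\log S=O(n)$. Hence the transmission code required by Proposition~\ref{prop:ach} exists for all large $n$.

For the additional claim in Case (6), send the whole message with a transmission code. The receiver evaluates $f$ on the decoded message and answers $1$ after an erasure.
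\end{IEEEproof}

\section{Proof of the converse}

We prove two results at finite block length and then pass to the limit. The first is the counterpart of Proposition~\ref{prop:ach}.

\begin{proposition}\label{prop:conv}
There is a constant $c_W$, depending only on $W$, with the following property. If $0\le\lambda_1\le2^{-14}$, $0<\lambda_2\le2^{-14}$, $S\ge1$ and $m\ge n\log|\mc X|+14$, then every $(n,m,\wcf(\le S),\lambda_1,\lambda_2)$ BFC code satisfies
\begin{align*}
\Phi\le2^{11}(n\log|\mc X|)\,M,\qquad\text{where } M:=\min\big\{2^7|\mc X|^n,\ 2^{nC+c_W\sqrt n}\big\}.
\end{align*}
\end{proposition}

The second turns a BFC code back into a transmission code.

\begin{proposition}\label{prop:trans}
Suppose that an $(n,m,\wcf(\le S),\lambda_1,\lambda_2)$ BFC code exists, with $S\ge1$ and $t:=\lfloor m/(2n\log|\mc X|)\rfloor\ge1$. Let $\omega=S$ if $\lambda_1=0$, and $\omega=1$ otherwise. Then there is an
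\begin{align*}
\big(n,\ M',\ 32\lambda_1,\ 32(\lambda_1+\lambda_2+S2^{-m/2})\big)
\end{align*}
transmission code with $M'\ge\omega St/2$.
\end{proposition}

Both proofs rest on the fact that a short list of codewords does not determine the message.

\begin{lemma}[Resampling]\label{lem:resample}
Let $I$ be uniform on $\{0,1\}^m$. Given $I$, let $U$ be a tuple of $t\ge0$ independent codewords with law $Q_I$. Given $U$, draw $I'$ from the conditional law of $I$ given $U$, independently of $I$. Then $(I',U)$ has the same law as $(I,U)$, and $\Pr(I'=I)\le|\mc X|^{nt}2^{-m}$.
\end{lemma}

\begin{IEEEproof}
The first claim holds by construction. Since $\Pr(I=i,U=u)\le2^{-m}$, we have $\Pr(I'=I)\le2^{-m}\sum_u\sum_i\Pr(I'=i|U=u)$. There are at most $|\mc X|^{nt}$ values of $u$.
\end{IEEEproof}

For distributions $V,P$ on $\mc Y^n$ and $a>0$, let $e_a(V\|P):=V\{y:V(y)>aP(y)\}$. Every set $D$ satisfies
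\begin{align}
V(D)\le aP(D)+e_a(V\|P).
\label{eq:change}
\end{align}

\begin{lemma}[Averaging]\label{lem:mix}
Let $V_1,\dots,V_k$ be i.i.d.\ random distributions with mean $P$, and let $\bar V$ be their average. For all $a,\eta>0$,
\begin{align*}
\E\,e_{a/k+1/\eta}(\bar V\|P)\le\E\,e_a(V_1\|P)+\eta .
\end{align*}
\end{lemma}

\begin{IEEEproof}
By symmetry, the left side equals $\Pr(\bar V(Y)>(a/k+1/\eta)P(Y))$, where $Y$ is drawn from $V_1$ independently of $V_2,\dots,V_k$. This event requires $V_1(Y)>aP(Y)$ or $\sum_{\ell\ge2}V_\ell(Y)>kP(Y)/\eta$. Given $Y$, the last sum has mean $(k-1)P(Y)$. Apply Markov's inequality.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:conv}]
The plan is to show that the output carries about $\log(S/\lambda_2)$ bits about the message, and about $\log(m/\epsilon)$ further bits about the encoder's randomness.

Put $\eta:=2^{-7}$, $N:=2^m$ and $s:=\min\{S,\eta^2N\}$, a positive integer. Note that $\lambda_1,\lambda_2\le\eta^2$. Let $I$ be a uniform message, $X\sim Q_I$ its codeword, $Y$ the channel output, and $\mu$ the law of $Y$.

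\textbf{Step 1 (the channel).} We claim that
\begin{align}
\Pr\big(W(Y|X)>M\mu(Y)\big)\le\eta .
\label{eq:channel}
\end{align}
It suffices to check both terms in the definition of $M$. Since $\mu(y)\ge P_X(x)W(y|x)$, the event forces $P_X(X)<1/M$, which has probability at most $|\mc X|^n/M$. This handles the first term.

For the second, let $\mu_*$ be the capacity-achieving output law. It satisfies $D(W(\cdot|x)\|\mu_*)\le C$ for all $x\in\mc X$. Given $X$, the variable $\log(W(Y|X)/\mu_*^n(Y))$ is therefore a sum of $n$ independent bounded terms, each with mean at most $C$. By Chebyshev's inequality it exceeds $nC+O(\sqrt n)$ with probability at most $\eta/2$. Also $\Pr(\mu_*^n(Y)>2\mu(Y)/\eta)\le\eta/2$. This proves \eqref{eq:channel} for a suitable $c_W$.

\textbf{Step 2 (the message).} Put $\nu:=\lambda_2+s/N\le2\eta^2$ and $a:=\eta s/\nu$. Draw $s$ independent uniform messages. Let $A$ be the set they form, and $\bar V$ the average of their output laws. Then $\bar V(D_A)\ge1-\lambda_1$ and $\mu(D_A)\le\nu$. By \eqref{eq:change} and Lemma~\ref{lem:mix},
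\begin{align*}
1-\lambda_1\le\Big(\frac as+\frac1\eta\Big)\nu+\E\,e_a(P_I\|\mu)+\eta\le4\eta+\Pr\big(P_I(Y)>a\mu(Y)\big).
\end{align*}
Thus $P_I(Y)\le a\mu(Y)$ has probability at most $5\eta$. Together with \eqref{eq:channel}, this gives
\begin{align}
\E\,e_{M/a}\big(W(\cdot|X)\,\|\,P_I\big)=\Pr\Big(W(Y|X)>\frac Ma P_I(Y)\Big)\le6\eta .
\label{eq:rest}
\end{align}

\textbf{Step 3 (resampling).} Put $t:=\lfloor(m-7)/(n\log|\mc X|)\rfloor$. The hypothesis on $m$ gives $t\ge1$ and hence $t\ge m/(4n\log|\mc X|)$. Take $U=(X_1,\dots,X_t)$ and $I'$ as in Lemma~\ref{lem:resample}, so that $\Pr(I'=I)\le\eta$. Define
\begin{align*}
V_U:=\frac1t\sum_{\ell=1}^tW(\cdot|X_\ell),\qquad g:=\frac{M}{at}+\frac1\eta .
\end{align*}
Apply Lemma~\ref{lem:mix} conditionally on $I$ and use \eqref{eq:rest}. Since $(I',U)$ and $(I,U)$ have the same law,
\begin{align}
\E\,e_g(V_U\|P_{I'})=\E\,e_g(V_U\|P_I)\le7\eta .
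\label{eq:dom}
\end{align}
We now derive two lower bounds on $g$.

\textbf{Step 4 (a function of weight one).} We have $\E V_U(D_{\{I\}})=\E P_I(D_{\{I\}})\ge1-\lambda_1$. If $I'\ne I$, then $P_{I'}(D_{\{I\}})\le\lambda_2$. By \eqref{eq:change} and \eqref{eq:dom}, $1-\lambda_1\le\eta+g\lambda_2+7\eta$. Hence
\begin{align}
g\lambda_2\ge1-9\eta .
\label{eq:g1}
\end{align}

\textbf{Step 5 (a function of weight at most $s$).} Given $I$, draw $s$ independent copies $(U_\ell,I'_\ell)$ of $(U,I')$. Let
\begin{align*}
A:=\{I'_1,\dots,I'_s\}\setminus\{I\},\qquad \bar V:=\frac1s\sum_{\ell=1}^sV_{U_\ell}.
\end{align*}
If $I'_\ell\ne I$, then $P_{I'_\ell}(D_A^c)\le\lambda_1$. Applying \eqref{eq:change} and \eqref{eq:dom} to each $\ell$ gives
\begin{align*}
\E\bar V(D_A^c)\le\eta+g\lambda_1+7\eta .
\end{align*}
On the other hand, $P_I(D_A)\le\lambda_2$, and given $I$ the $V_{U_\ell}$ are i.i.d.\ with mean $P_I$. By \eqref{eq:change}, Lemma~\ref{lem:mix} and \eqref{eq:dom},
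\begin{align*}
\E\bar V(D_A)\le\Big(\frac gs+\frac1\eta\Big)\lambda_2+8\eta\le\frac{g\lambda_2}{s}+9\eta .
\end{align*}
The two left sides add up to $1$, so
\begin{align}
g(\lambda_1+\lambda_2/s)\ge1-17\eta .
\label{eq:g2}
\end{align}

\textbf{Step 6 (conclusion).} Let $\epsilon':=\min\{\lambda_2,\lambda_1+\lambda_2/s\}\le\eta^2$. By \eqref{eq:g1} and \eqref{eq:g2}, $g\epsilon'\ge1-17\eta$. Hence $M\epsilon'/(at)\ge1-18\eta\ge1/2$, that is,
\begin{align*}
M\ge\frac{\eta st}{2\nu\epsilon'} .
\end{align*}
If $s/N\ge\lambda_2$, then $\nu\le2s/N$ and $M\ge N/(4\eta)>|\mc X|^n/\eta$, contrary to the definition of $M$. So $s<\lambda_2N\le\eta^2N$. It follows that $s=S$, $\epsilon'=\epsilon$ and $\nu\le2\lambda_2$. Therefore
\begin{align*}
M\ge\frac{\eta St}{4\lambda_2\epsilon}\ge\frac{\Phi}{2^{11}n\log|\mc X|},
\end{align*}
as claimed.
\end{IEEEproof}

Proposition~\ref{prop:trans} is proved in Appendix~\ref{app:trans}.

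\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
Let $R>0$ be smaller than the capacity for $\wcf(S)$, and let $0<\lambda\le2^{-14}$. Put $m:=\lfloor L(R,n)\rfloor$ and $\lambda_j:=\lambda2^{-nE_j}$. For large $n$, Definition~\ref{def:cap} gives a code with these errors for weight exactly $S(m')$, where $m'\ge m+1$ and $S(m)\le S(m')\le2^{m'-1}$. Keep $2^m$ of the messages that begin with $0$. Any set of at most $S(m)$ of them can be padded to size $S(m')$ with messages that begin with $1$. We obtain an $(n,m,\wcf(\le S(m)),\lambda_1,\lambda_2)$ BFC code.

In Cases (1)--(5), and in Case (6) when $R>\log|\mc X|$, Proposition~\ref{prop:conv} applies for large $n$. By \eqref{eq:limit},
\begin{align*}
\rho(R)+\kappa(R)+\min\{\kappa(R),\Delta\}+2E_2\le C .
\end{align*}
This proves (i) and (ii).

In Cases (1)--(5) we have $m/n\to\infty$ and $\log S=O(n)$. So for large $n$, Proposition~\ref{prop:trans} applies and $S2^{-m/2}\le\lambda_2$. If $E_1\ge E_2$, the resulting transmission code has errors at most $32\lambda_1$ and $96\lambda_2$. If $E_1<E_2$, merge its erasure set into one of its decoding sets, which gives errors at most $128\lambda_1$ and $0$. Its rate is at least $\rho(R)+\kappa(R)-o(1)$, and at least $\rho(R)+2\kappa(R)-o(1)$ if $E_1=\infty$. Since $\lambda$ is arbitrarily small, these limits are at most $B$. This proves (iii).
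\end{IEEEproof}

\begin{remark}
On the noiseless binary channel, the bounds nearly meet for arbitrary weights. Let $1\le S\le2^m$, $0\le\lambda_1\le2^{-14}$, $0<\lambda_2\le2^{-14}$ and $n_0:=\min\{m,\log\Phi\}$. The least block length of a code for $\wcf(\le S)$ differs from $n_0$ by at most $2\log n_0+18$. For the upper bound, send the message or use Proposition~\ref{prop:ach}. For the lower bound, Proposition~\ref{prop:conv} gives $m<n+14$ or $\Phi\le2^{18}n2^n$.
\end{remark}

\section{Construction of explicit codes}

We now prove Theorem~\ref{thm:explicit}. It suffices to obtain errors $2\lambda$ when $\lambda\le1/2$ is a power of $2$.

Given integers $t,s\ge1$ and $h\ge2$, let $q$ be the least power of $2$ with $q\ge8ths/\lambda$. Let $p\in\mathbb F_q[Z]$ be irreducible of degree $t$. For $g\in\mathbb F_q[Z]$ of degree less than $t$ and $\sigma\in\mathbb F_q$, define
\begin{align*}
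\pi(g,\sigma):=\big(g_0(\sigma),\dots,g_{s-1}(\sigma)\big),\qquad g_\ell:=g^{h^\ell}\bmod p .
\end{align*}
The field and the polynomial $p$ can be found deterministically in time polynomial in $t$ and $\log q$~\cite{Shoup}. Hence $\pi$ can be evaluated in time polynomial in $t$, $s$ and $\log q$.

\begin{lemma}[Guruswami--Umans--Vadhan \cite{GUV}]\label{lem:guv}\leavevmode
\begin{itemize}
\item[(i)] For any set $A$ of at most $h^s$ polynomials of degree less than $t$, the set $\{(\sigma,\pi(g,\sigma)):g\in A,\sigma\in\mathbb F_q\}$ has at least $(1-\lambda/8)q|A|$ elements.
\item[(ii)] Let $T\subseteq\mathbb F_q^{s+1}$ with $|T|<\lambda qh^s/4$. In deterministic time polynomial in $q$ and $h^s$, one can compute a list of fewer than $h^s$ polynomials that contains every $g$ with $(\sigma,\pi(g,\sigma))\in T$ for at least $\lambda q/2$ values of $\sigma$.
\end{itemize}
\end{lemma}

Part (i) follows from \cite[Theorem 3.3]{GUV}, which gives the lower bound $(q-(t-1)(h-1)s)|A|$. Part (ii) is the algorithmic form of the same argument, and we include it in Appendix~\ref{app:guv}.

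\textbf{Construction of BFC codes.} We compose two such maps. The first uses only about $\log m$ random bits, and the second shortens the result to about $\log S$ bits. Put
\begin{align*}
u:=\big\lceil\sqrt{\log(16S/\lambda)}\,\big\rceil,\qquad K:=2^{u^2},
\end{align*}
so that $16S/\lambda\le K\le(16S/\lambda)^4$. Let $\pi_1$ have parameters $(t,h,s)=(m,2,2u^2)$ and field size $q_1$. Let $\pi_2$ have parameters $(t,h,s)=(2u^2\log q_1,2^u,u)$ and field size $q_2$. Thus $h^s$ equals $K^2$ for $\pi_1$ and $K$ for $\pi_2$.

Read bit strings as polynomials with coefficients $0$ and $1$. Then messages are inputs of $\pi_1$, and outputs of $\pi_1$, written in binary, are inputs of $\pi_2$. Define
\begin{align*}
\Gamma_i:=\big\{\big(\sigma_1,\sigma_2,\pi_2(\pi_1(i,\sigma_1),\sigma_2)\big):\sigma_1\in\mathbb F_{q_1},\ \sigma_2\in\mathbb F_{q_2}\big\},\qquad\Gamma(A):=\bigcup_{i\in A}\Gamma_i .
\end{align*}
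Each $\Gamma_i$ has $d:=q_1q_2$ elements and lies in a set $\mc Z$ of size $q_1q_2^{u+1}$.

In all six cases, $\log m$ and $\log S$ are $O(n)$. Hence $u=O(\sqrt n)$, $\log q_1=\log m+O(\log n)$ and $\log q_2=u+O(\log n)$. It follows that
\begin{align*}
\log|\mc Z|=\log(mS)+O(\sqrt n\log n)=n\big(\rho(R)+\kappa(R)\big)+o(n).
\end{align*}
Since $R<\Psi(C,0)$, we have $\rho(R)+\kappa(R)<C$. So for large $n$, an element of $\mc Z$ can be sent with maximal error at most $\lambda$ by a code that is constructed, encoded and decoded in time polynomial in $n$. Such codes are standard: concatenate a fixed inner code with an explicit outer code of rate close to $1$ that corrects a constant fraction of errors~\cite{ForneyCC,GI}.

\emph{Encoder:} Choose $\sigma_1,\sigma_2$ uniformly and transmit the corresponding element of $\Gamma_i$. Since $n=O(m)$, this takes time polynomial in $m$.

For the decoder we need the messages that overlap a set $A$ heavily,
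\begin{align*}
H(A):=\{j\notin A:|\Gamma_j\cap\Gamma(A)|>\lambda d\}.
\end{align*}

\begin{lemma}\label{lem:heavy}
If $|A|\le S$, then $|H(A)|\le|A|/3$, and $H(A)$ can be computed deterministically in time polynomial in $m$ and $S$.
\end{lemma}

\begin{IEEEproof}
We may assume $A\ne\emptyset$. Apply Lemma~\ref{lem:guv}(i) to $\pi_1$, and then to $\pi_2$ for each value of $\sigma_1$. This gives $|\Gamma(A')|\ge(1-\lambda/4)d|A'|$ whenever $|A'|\le2S$. Choose $H'\subseteq H(A)$ of size $\min\{|H(A)|,|A|\}$. Then
\begin{align*}
(1-\lambda/4)d\,(|A|+|H'|)\le|\Gamma(A\cup H')|\le d|A|+(1-\lambda)d|H'| .
\end{align*}
Thus $|H'|\le|A|/3$, which forces $H'=H(A)$.

For each $\sigma_1$, the elements of $\Gamma(A)$ with first coordinate $\sigma_1$ form a set of size at most $Sq_2<\lambda q_2K/4$. Apply Lemma~\ref{lem:guv}(ii) for $\pi_2$ to their remaining coordinates, and let $\mc L_{\sigma_1}$ be the bit strings in the resulting list. The set $\{(\sigma_1,w):w\in\mc L_{\sigma_1}\}$ has size less than $q_1K\le\lambda q_1K^2/4$. Apply Lemma~\ref{lem:guv}(ii) for $\pi_1$ to this set.

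Let $j\in H(A)$. For at least $\lambda q_1/2$ values of $\sigma_1$, at least $\lambda q_2/2$ values of $\sigma_2$ give an element of $\Gamma_j\cap\Gamma(A)$. For those $\sigma_1$ we have $\pi_1(j,\sigma_1)\in\mc L_{\sigma_1}$. Hence the final list contains $j$, and we test each listed message directly. Since $q_1,q_2,K$ are polynomial in $m$ and $S$, so is the running time.
\end{IEEEproof}

\emph{Decoder:} We use the alternating rule of~\cite{BMRV}. Given $A$, define
\begin{align*}
A_{-1}:=\{0,1\}^m\setminus A,\qquad A_0:=A,\qquad A_{\ell+1}:=A_{\ell-1}\cap H(A_\ell)\quad(\ell\ge0).
\end{align*}
By Lemma~\ref{lem:heavy}, $|A_\ell|\le3^{-\ell}S$ for $\ell\ge0$, and these sets can be computed in polynomial time. Let $k$ be the output of the channel decoder. Let $\ell(k)$ be the largest $\ell\ge0$ with $k\in\Gamma(A_\ell)$, or $-1$ if there is none. Answer $1$ exactly when $\ell(k)$ is even.

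\textbf{Error probability analysis.} For a message $i$, let $\ell\ge-1$ be the largest index with $i\in A_\ell$. The sets with even index decrease from $A$, and those with odd index decrease from its complement. So $\ell$ is even exactly when $i\in A$.

Every $k\in\Gamma_i$ has $\ell(k)\ge\ell$. If $k$ gives the wrong answer, then $\ell(k)\in\{\ell+1,\ell+3,\dots\}$, and hence $k\in\Gamma(A_{\ell+1})$. But $i\notin A_{\ell+1}$, and $i\in A_\ell\setminus A_{\ell+2}$ implies $i\notin H(A_{\ell+1})$. So at most $\lambda d$ elements of $\Gamma_i$ give the wrong answer. Adding the channel error, both error probabilities are at most $2\lambda$. This proves Theorem~\ref{thm:explicit}.

\appendices

\section{Proof of Lemma~\ref{lem:prune}}\label{app:prune}

We use the Chernoff bound in the following form. If $\Sigma$ is a sum of independent $[0,1]$-valued variables and $x\ge6\E\Sigma$, then $\Pr(\Sigma\ge x)\le2^{-x}$. From \eqref{eq:par},
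\begin{align}
\tau\ge\frac{12m\lambda_2}{\epsilon}\ge12m,\qquad\frac{Sd}{2q}\le\frac\tau6 .
\label{eq:tau}
\end{align}

\textbf{Choice of the sets.} Split $\mc Z$ into $d$ blocks of size $q$. Form each $\Gamma_i$ by choosing one uniform element from each block, with all choices independent. Consider a set $A$ of size $s\in\intset S$ and a sequence $J=(j_1,\dots,j_p)$ of messages outside $A$, with repetitions allowed. Define
\begin{align*}
\varphi_J(k):=\prod_{\ell=1}^p\big(1-v_{j_\ell}(k)\big),\qquad\Lambda(A,J):=\sum_{i\in A}\sum_{k\in\Gamma_i}\big(1-\varphi_J(k)\big).
\end{align*}
Condition on the sets $\Gamma_j$ with $j\notin A$. Then $\Lambda(A,J)$ is a sum of $sd$ independent $[0,1]$-valued variables. Since $1-\varphi_J\le\sum_\ell v_{j_\ell}$, \eqref{eq:v} and \eqref{eq:tau} bound its mean by $(s/q)(pd/2)\le p\tau/6$. Hence, for $p\ge1$, the inequality
\begin{align}
\Lambda(A,J)<\max\{p\tau,\ 3m(s+p)\}
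\label{eq:good}
\end{align}
fails with probability at most $2^{-3m(s+p)}$. There are at most $2^{m(s+p)}$ pairs $(A,J)$ with given $s$ and $p$, and $\sum_{s,p\ge1}4^{-m(s+p)}\le1/9$. We can therefore fix sets $\Gamma_i$ for which \eqref{eq:good} always holds.

\textbf{Thinning.} Fix $A$, and let $\Gamma(A):=\bigcup_{i\in A}\Gamma_i$. Start with $J$ empty, so that $\varphi_J\equiv1$. As long as some $j\notin A$ satisfies
\begin{align}
\sum_{k\in\Gamma(A)}\varphi_J(k)v_j(k)>\tau,
\label{eq:violate}
\end{align}
append such a $j$ to $J$. This increases $\Lambda(A,J)$ by $\sum_{i\in A}\sum_{k\in\Gamma_i}\varphi_J(k)v_j(k)>\tau$. After $p\ge1$ steps, \eqref{eq:good} thus gives
\begin{align*}
p\tau<\Lambda(A,J)<3m(s+p).
\end{align*}
Since $3mp\le p\tau/2$, it follows that $p<6ms/\tau\le s$. So the procedure stops, and its final value $\Lambda$ is at most $6ms$.

We claim that
\begin{align}
4\Lambda/s\le\lambda_1d .
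\label{eq:loss}
\end{align}
If $\lambda_1\ge\epsilon/2$, this holds because $24m\le\epsilon d/6$. If $\lambda_1<\epsilon/2$, then \eqref{eq:Phi} gives $\epsilon<2\lambda_2/S$, and \eqref{eq:tau} gives $\tau\ge6mS$. The bound $p<6ms/\tau$ then excludes even one step, so $\Lambda=0$.

\textbf{Rounding.} With the final $J$, put each $k\in\Gamma(A)$ into $T$ independently with probability $\varphi_J(k)$. For every $j\notin A$, \eqref{eq:violate} fails, so $\E v_j(T)\le\tau$. The probability that $v_j(T)\ge6\tau$ for some such $j$ is at most $2^m2^{-6\tau}<1/2$. Also $\E\sum_{i\in A}|\Gamma_i\setminus T|=\Lambda$, so this sum is at most $2\Lambda$ with probability at least $1/2$.

Fix a set $T$ with $v_j(T)<6\tau$ for all $j\notin A$ and $\sum_{i\in A}|\Gamma_i\setminus T|\le2\Lambda$. At least half of the $i\in A$ have $|\Gamma_i\setminus T|\le4\Lambda/s$. By \eqref{eq:loss}, this proves the lemma.

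\section{Proof of Proposition~\ref{prop:trans}}\label{app:trans}

\textbf{A decoding rule.} Let $z$ be uniform on $\{0,1\}^K$. Suppose that a randomized test, given $z$ and $y$, answers $1$ with probability $\phi(z,y)$. For $k\in\intset K$, define
\begin{align*}
\alpha_k(y):=\E_z\big[z_k(1-\phi(z,y))\big],\qquad\alpha'_k(y):=\E_z\big[(1-z_k)\phi(z,y)\big].
\end{align*}
For $k\ne k'$ we have $\alpha_k(y)+\alpha'_{k'}(y)\ge\E_z[z_k(1-z_{k'})]=1/4$. So at most one index $k'$ satisfies $\alpha_{k'}(y)+\alpha'_{k'}(y)<1/8$. The rule outputs this index, and erases if there is none. For any $k$:
\begin{itemize}
\item if the rule outputs an index other than $k$, then $\alpha_k(y)>1/8$;
\item if it does not output $k$, then $\alpha_k(y)+\alpha'_k(y)\ge1/8$.
\end{itemize}

\textbf{A random codebook.} Draw independent uniform messages $I_1,\dots,I_S$. Given them, draw independent codewords $X_{a,\ell}\sim Q_{I_a}$ for each row $a\in\intset S$ and position $\ell\in\intset{\omega t}$. Fix $(a,\ell)$, and let $Y$ be the output when $X_{a,\ell}$ is sent. Write $\zeta:=\lambda_2+S2^{-m/2}$. We give two tests. Averaged over the codebook and $Y$, each will satisfy
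\begin{align}
\E\alpha(Y)\le\lambda_1/2,\qquad\E\alpha'(Y)\le\zeta/2
\label{eq:tests}
\end{align}
at the true index.

\textbf{The row.} For $z\in\{0,1\}^S$, let $A:=\{I_{a'}:z_{a'}=1\}$ and answer $1$ if $y\in D_A$. Given $z$ and the messages, $Y$ has law $P_{I_a}$. If $z_a=1$, then $I_a\in A$. If $z_a=0$, then $\Pr(I_a\in A)\le S2^{-m}$. This gives \eqref{eq:tests}.

\textbf{The position within row $a$.} Split the positions into $\omega$ groups of size $t$. Given $z\in\{0,1\}^{\omega t}$, take in each group the tuple $U$ of codewords at the positions where $z$ equals $1$. Draw a message $I'$ from $U$ as in Lemma~\ref{lem:resample}, using fresh randomness. Let $A$ consist of these at most $\omega\le S$ messages, and answer $1$ if $y\in D_A$.

If $z_\ell=0$, then $Y$ and $A$ are independent given $I_a$, and Lemma~\ref{lem:resample} gives $\Pr(I_a\in A)\le\omega2^{-m/2}$. Hence $\Pr(Y\in D_A)\le\zeta$. If $z_\ell=1$, let $I'$ be the message drawn for the group of $\ell$. Then $(I',Y)$ has the same law as $(I_a,Y)$. When $\omega=1$, we have $A=\{I'\}$, so $\Pr(Y\notin D_A)\le\lambda_1$. When $\lambda_1=0$, the set $D_A$ contains the support of $P_{I'}$, so $Y\in D_A$ almost surely. This gives \eqref{eq:tests} again.

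\textbf{Expurgation.} The decoder applies the rule to find a row, and then applies it to find a position in that row. It erases if either application does. By \eqref{eq:tests} and Markov's inequality, it outputs a wrong pair with probability at most $8\lambda_1$. Likewise, it fails to output $(a,\ell)$ with probability at most $8(\lambda_1+\zeta)$.

Call $(a,\ell)$ good for a realization of the messages and codewords if these two probabilities, given the realization, are at most $32\lambda_1$ and $32(\lambda_1+\zeta)$. By Markov's inequality, each pair is good with probability at least $1/2$. Some realization therefore has at least $\omega St/2$ good pairs. Keep their codewords, and treat all other decoder outputs as erasures. This is the required code.

\section{Proof of Lemma~\ref{lem:guv}(ii)}\label{app:guv}

By linear algebra, find a nonzero polynomial $F(Z,V_0,\dots,V_{s-1})$ that vanishes on $T$, with degree less than $\lambda q/4$ in $Z$ and less than $h$ in each $V_\ell$. It exists because there are $\lambda qh^s/4>|T|$ coefficients.

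Let $g$ satisfy the agreement condition. The polynomial $F(Z,g_0(Z),\dots,g_{s-1}(Z))$ has at least $\lambda q/2$ roots and degree less than $\lambda q/4+ths<\lambda q/2$, so it is zero. This identity persists when $F$ is divided by the largest power of $p(Z)$ that divides it. After this division, put
\begin{align*}
F^*(V):=F\big(Z,V,V^h,\dots,V^{h^{s-1}}\big)\bmod p(Z).
\end{align*}
Distinct monomials in $V_0,\dots,V_{s-1}$ become distinct powers of $V$. So $F^*$ is a nonzero polynomial of degree less than $h^s$ over the field $\mathbb F_q[Z]/(p)$, and $g$ is one of its roots. The field has characteristic $2$, so all roots can be found deterministically in time polynomial in $h^s$ and $t\log q$~\cite{Berlekamp}. Since $t\le q$, the claim follows.

\end{document}
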